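\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Global stabilization of a second-order water-waves model]{Global Boundary Stabilization of a Second-Order Accurate Water-Waves Model with Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

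\begin{abstract}
A local change of unknowns brings the water-wave equations, at second order in the long-wave parameter $\eps$, to a new fifth-order Boussinesq system. This system has a free parameter $\kappa$, and its nonlinear terms do no work in $L^2$. We pose it on $(0,L)$ with one linear boundary feedback, made of an instantaneous term of gain $\alpha$ and a delayed term of gain $\beta$, where $0\le\tau(t)\le M$, $\dot\tau\le d<1$ and $|\beta|<\alpha\sqrt{1-d}$. The problem is globally well-posed for all $L^2$ data. For $\kappa\ge32$ and every $L$, all solutions decay exponentially, at a rate of order $1/(L+M)$ that depends neither on $\eps$ nor on the size of the data. For smooth localized waves that have not reached the ends of the tank, the model approximates the Euler equations with error $O(\eps^3t)$ on times of order $1/\eps$.
\end{abstract}

\maketitle

\section{Introduction}

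\subsection{Background}
Bona, Chen and Saut \cite{BCS} derived a family of systems for long surface waves, traveling in both directions, that are formally accurate to second order. The members of this family without mixed derivatives can be written as
\begin{equation}\label{BCS}
\begin{cases}
\eta_t+\omega_x+a\omega_{xxx}+a_1\omega_{xxxxx}=-(\eta\omega)_x+c(\eta\omega_{xx})_x,\\
\omega_t+\eta_x+c\eta_{xxx}+c_1\eta_{xxxxx}=-\omega\omega_x-(\eta\eta_{xx})_x-(2c+1)\omega_x\omega_{xx}.
\end{cases}
\end{equation}
Here $\eta$ is the surface elevation, $\omega$ is the horizontal velocity at height $\theta\in[0,1]$, and
\begin{equation}\label{coef}
a=\tfrac12(\theta^2-\tfrac13),\quad c=\tfrac12(1-\theta^2),\quad a_1=\tfrac5{24}(\theta^2-\tfrac15)^2,\quad c_1=\tfrac1{24}(1-\theta^2)(5-\theta^2).
\end{equation}

Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} studied \eqref{BCS} on $(0,L)$, with a delayed boundary feedback, under the hypothesis $a=c>0$, $a_1=c_1>0$. They treated local existence for small data, and they proved exponential decay for the linearized problem when $L<\pi\sqrt{5a_1/(3a)}$. Global existence and nonlinear stability were left open, for lack of an a priori $L^2$ estimate. Nonlinear stability had also been left open in \cite{CGP} for a related fifth-order system.

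For the third-order KdV--KdV system, boundary stabilization of small solutions goes back to Pazoto and Rosier \cite{PR}. The case of a time-varying delay was obtained recently in \cite{CCGM}, for small data and $L<\sqrt3\pi$, and global existence for large data is listed there as open. Such restrictions need not be technical: for the KdV equation on an interval, nonzero steady states can rule out global decay \cite{DN}.

There is a second difficulty. The hypothesis of \cite{BCCS} is not compatible with \eqref{coef}, because $a=c$ forces $\theta^2=2/3$, and then $a_1=49/1080$ while $c_1=65/1080$. Thus the symmetric linear part, on which the energy method rests, can describe water waves only in other unknowns.

This leads to the question studied here: \emph{is there a water-wave model, as accurate as \eqref{BCS} and with the symmetric linear part of \cite{BCCS}, that the feedback of \cite{BCCS} stabilizes for all data and all lengths?} We show that there is.

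\subsection{Notations and main results}
Let $\eps\in(0,1]$ be the long-wave parameter, and let $\kappa\in\R$. The unknown is $U=(r,s)$, and we put $\eta=r+s$, $\omega=r-s$. For a function $f$, let $\cT[f]g=fg_x+\frac12f_xg$. This operator is formally skew-adjoint. Set
\[
\nu=\tfrac{19}{360}\eps^2,\qquad b=\tfrac16+\tfrac5{12}\eps(r+s),\qquad
\gamma(r,s)=1+\eps\big(r-\tfrac12s\big)+\eps^2\big(\tfrac{3\kappa}4r^2-\tfrac\kappa2s^2-\tfrac1{16}rs\big).
\]
The model is
\begin{equation}\label{model}
\begin{cases}
r_t+\cT[\gamma(r,s)]r+\eps\,\partial_x\cT[b]r_x+\nu r_{xxxxx}=0,\\
s_t-\cT[\gamma(s,r)]s-\eps\,\partial_x\cT[b]s_x-\nu s_{xxxxx}=0.
\end{cases}
\end{equation}
In terms of $(\eta,\omega)$, its linear part is that of \eqref{BCS} with $a=c=\eps/6$ and $a_1=c_1=\nu$. We pose \eqref{model} for $t>0$ and $x\in(0,L)$, with the conditions of \cite{BCCS}:
\begin{equation}\label{bc}
\begin{cases}
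\eta=\eta_x=\omega=\omega_x=0\ \text{ at } x=0 \text{ and } x=L,\qquad \eta_{xx}(t,0)=0,\\
\omega_{xx}(t,L)=\alpha y(t)+\beta y(t-\tau(t)),\qquad y(t):=\eta_{xx}(t,L),\\
U(0)=U_0,\qquad y=z_0\ \text{ on }(-\tau(0),0).
\end{cases}
\end{equation}
Throughout the paper, $\tau$ is locally Lipschitz, $0\le d<1$, and
\begin{equation}\label{hyp}
0\le\tau(t)\le M,\qquad \dot\tau(t)\le d\ \text{ a.e.},\qquad |\beta|<\alpha\sqrt{1-d}.
\end{equation}
The delay is allowed to vanish, and the gain condition of \cite{BCCS} implies the one in \eqref{hyp}.

Let $X=[L^2(0,L)]^2$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let
\[
\cB_T=C([0,T];X)\cap L^2(0,T;[H_0^2(0,L)]^2),\qquad \|U\|_{\cB_T}=\sup_{[0,T]}\|U\|+\|U_{xx}\|_{L^2(0,T;X)}.
\]
A solution on $[0,T]$ is a function $U\in\cB_T$ that satisfies \eqref{model} in the sense of distributions, and satisfies \eqref{bc} with $y\in L^2(0,T)$. The traces are defined in Section \ref{sec2}. The energy is
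\[
E(t)=\frac12\int_0^L(\eta^2+\omega^2)\,dx+\frac{\nu\alpha}2\int_{t-\tau(t)}^ty(t')^2\,dt',
\]
and its first term equals $\|U(t)\|^2$. Our first result has no restriction on the size of the data.

\begin{theorem}\label{thm1}
Let $\eps\in(0,1]$, $\kappa\in\R$, $L>0$, and assume \eqref{hyp}. For every $(U_0,z_0)\in X\times L^2(-\tau(0),0)$ and every $T>0$, problem \eqref{model}--\eqref{bc} has a unique solution on $[0,T]$. Its energy is nonincreasing, and the map $(U_0,z_0)\mapsto(U,y)\in\cB_T\times L^2(0,T)$ is Lipschitz on bounded sets.
\end{theorem}

The main result is the following.

\begin{theorem}\label{thm2}
Assume \eqref{hyp}. There is $\mu\in(0,\frac14]$, depending only on $\alpha,\beta,d$, such that the following statements hold for all $L>0$ and $\eps\in(0,1]$, with $\lambda=\mu/(75L+M)$.
\begin{enumerate}
\item[(i)] If $\kappa\ge32$, every solution of \eqref{model}--\eqref{bc} satisfies
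\begin{equation}\label{decay}
E(t)\le\tfrac53E(0)e^{-\lambda t},\qquad t\ge0.
\end{equation}
\item[(ii)] If $\kappa\ge32$ and there is no delay ($\beta=0$, $M=0$), every solution also satisfies
\[
\frac{\eps^2}{L}E(t)\le\frac{5}{3(e^{\lambda t}-1)},\qquad t>0.
\]
\item[(iii)] For each $\kappa\in\R$ there is $\varrho_\kappa>0$, depending only on $\kappa$, such that \eqref{decay} holds whenever $E(0)\le\varrho_\kappa^2\,\eps^{-3/2}$.
\end{enumerate}
\end{theorem}

The bound in (ii) does not involve the initial state at all. In (iii), data of size one are covered for small $\eps$, however long the tank is. The order $1/L$ of the rate is optimal, in the sense of Proposition \ref{opt}.

It remains to show that \eqref{model} describes water waves. Let $\zeta$ be the elevation and $v$ the $x$-derivative of the potential at the surface. The Euler equations have the expansion
\begin{equation}\label{WW}
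\begin{cases}
\zeta_t+\partial_x\big[v+\eps(\zeta v+\frac13v_{xx})+\eps^2\big((\zeta v_x)_x+\frac2{15}v_{xxxx}\big)\big]=e_1,\\
v_t+\partial_x\big[\zeta+\frac\eps2v^2-\frac{\eps^2}2v_x^2\big]=e_2,
\end{cases}
\end{equation}
with remainders $e_1,e_2$ of order $\eps^3$.

\begin{definition}
A \emph{second-order wave with constants $T,C_0$} is a solution $(\zeta,v)\in C([0,T/\eps];[H^{20}(\R)]^2)$ of \eqref{WW} such that $\|(\zeta,v)\|_{H^{20}}\le C_0$ and $\|(e_1,e_2)\|_{H^{14}}\le C_0\eps^3$ on $[0,T/\eps]$.
\end{definition}

Smooth solutions of the Euler equations are second-order waves, as we recall in Section \ref{sec4}.

\begin{theorem}\label{thm3}
For each $\kappa\in\R$ there is a change of unknowns
\[
\Psi(\zeta,v)=\tfrac12(\zeta+v,\zeta-v)+\eps\Psi_1(\zeta,v)+\eps^2\Psi_2(\zeta,v),
\]
where $\Psi_1,\Psi_2$ are differential polynomials of orders at most $2$ and $4$ without constant term, with the following property. Assume \eqref{hyp}, and let $T,C_0>0$ and $\ell\ge2T+12$. There are $\eps_0,C>0$, depending only on $T,C_0,\ell,\kappa,\alpha,\beta,d$, such that the following holds for $\eps\le\eps_0$ and $L=\ell/\eps$.

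Let $(\zeta,v)$ be a second-order wave with constants $T,C_0$, whose initial value is supported in $\{|x-L/2|\le1/\eps\}$. Let $U$ solve \eqref{model}--\eqref{bc} with $U_0=\Psi(\zeta,v)(0)$ and $z_0=0$, and extend $U$ by zero. Then
\[
\|U(t)-\Psi(\zeta,v)(t)\|_{L^2(\R)}\le C\eps^3t,\qquad 0\le t\le T/\eps.
\]
\end{theorem}

These theorems answer, for the model \eqref{model}, the questions of \cite{BCCS} on global existence, nonlinear stability, the length restriction and vanishing delays. They say nothing about large solutions of \eqref{BCS} itself. We know of no earlier two-way, second-order accurate model that is stabilized for all data by a linear boundary feedback.

Two facts drive the proofs. First, the unknowns can be chosen so that the right-going and the left-going wave each conserve their own $L^2$ norm. The Lyapunov functional of \cite{BCCS} then satisfies an exact nonlinear identity. Second, one parameter of the substitution remains free. It changes only the quartic part of the flux in that identity, and it does so by a multiple of
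\[
\tfrac34(r^4+s^4)-r^2s^2.
\]
This form is positive definite, so the flux can be made coercive at every amplitude.

Several ideas are borrowed. Bona, Colin and Lannes \cite{BCL} used a nonlinear substitution to obtain Boussinesq systems that conserve the $L^2$ norm, at first order. The freedom in the second-order terms of one-way equations is known from Kodama \cite{Kod} and Fokas and Liu \cite{FL}. A globally well-posed one-way model of second order was found in \cite{BCPS}. Bambusi \cite{Bam} computed a second-order Hamiltonian normal form for counter-propagating waves, with a nonlocal transformation; on an interval we need a local one. The weight $x$ is the multiplier of Kato \cite{Kato}, and a related one was used for the full water-wave problem by Alazard \cite{Ala}. The gain condition and the weighted delay functional come from \cite{NVF}. Vanishing delays were treated for the linear wave equation in \cite{NPV}.

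\subsection{Outline}
Section \ref{sec2} proves Theorem \ref{thm1}, first for a linear problem and then by a fixed-point argument. Section \ref{sec3} proves Theorem \ref{thm2} and discusses the decay rate. Section \ref{sec4} derives the model and proves Theorem \ref{thm3}. Section \ref{sec5} contains some comments.

\section{Well-posedness results}\label{sec2}
In this section, constants may depend on $\eps,\kappa,L,\alpha,\beta,d$, but not on $T$, $\tau$ or the data. The bracket $\langle\cdot,\cdot\rangle$ denotes the duality between $H^{-2}$ and $H^2_0$. For $0\le\mu<1$ we set
\[
J=\diag(1,-1),\qquad \Lambda=\diag(m_1,m_2),\qquad m_1=1-\mu x/L,\qquad m_2=1+\mu x/L.
\]

\subsection{Linear problem}
Consider, for $U\in\cB_T$,
\begin{equation}\label{lin}
U_t+\nu JU_{xxxxx}=F,\qquad \eta_{xx}(t,0)=0,\qquad \omega_{xx}(t,L)=\alpha y(t)+g(t),\qquad U(0)=U_0,
\end{equation}
where $y=\eta_{xx}(\cdot,L)$ and $F\in L^2(0,T;[H^{-2}(0,L)]^2)$. If the differential equation holds, then $\tilde U(t)=\int_0^tU$ satisfies
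\[
\nu J\tilde U_{xxxxx}(t)=U(0)-U(t)+\int_0^tF,
\]
so $\tilde U\in C([0,T];H^3)$. We define $U_{xx}(\cdot,0)$ and $U_{xx}(\cdot,L)$ as the time derivatives, in the sense of distributions, of the corresponding traces of $\tilde U$. These traces depend continuously on $(U,F)$. We also use the norm
\[
|F|_T=\sup\Big\{\int_0^T|\langle F,W\rangle|\,dt:\ \|W\|_{\cB_T}\le1\Big\}\le C\|F\|_{L^2(0,T;H^{-2})}.
\]

\begin{lemma}\label{linlem}
For $U_0\in X$, $g\in L^2(0,T)$ and $F$ as above, problem \eqref{lin} has a unique solution $U\in\cB_T$. It satisfies
\begin{equation}\label{linest}
\|U\|_{\cB_T}+\|y\|_{L^2(0,T)}\le C\big(\|U_0\|+\|g\|_{L^2(0,T)}+|F|_T\big).
\end{equation}
Moreover, $(\Lambda U,U)$ is absolutely continuous and, with $u=\alpha y+g$,
\begin{equation}\label{id}
\frac d{dt}(\Lambda U,U)+\frac{5\nu\mu}L\|U_{xx}\|^2+\nu\Big[yu-\frac\mu2(y^2+u^2)\Big]=2\langle F,\Lambda U\rangle .
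\end{equation}
\end{lemma}

\begin{proof}
For $f\in H^5\cap H^2_0$ and an affine function $m$, integration by parts gives
\[
2\int_0^L mff_{xxxxx}\,dx=\big[mf_{xx}^2\big]_0^L-5m'\int_0^Lf_{xx}^2\,dx.
\]
At $x=0$ we have $m_1=m_2$ and $r_{xx}^2=s_{xx}^2$. At $x=L$ we have $r_{xx}=(y+u)/2$ and $s_{xx}=(y-u)/2$. This proves \eqref{id} for solutions in $C([0,T];H^5)\cap C^1([0,T];X)$. For small $\mu>0$, the bracket in \eqref{id} is at least $\frac\alpha4y^2-Cg^2$. Integration in time then gives \eqref{linest} for such solutions.

Let $A=-\nu J\partial_x^5$, with domain
\[
D(A)=\{U\in[H^5\cap H_0^2]^2:\ \eta_{xx}(0)=0,\ \omega_{xx}(L)=\alpha\eta_{xx}(L)\}.
\]
The computation above, with $\mu=0$, shows that $A$ is dissipative. If $AU=0$, then $\eta$ and $\omega$ are multiples of $x^2(L-x)^2$. The first condition in $D(A)$ gives $\eta=0$, and the second then gives $\omega=0$. Since there are ten boundary conditions for a system of total order ten, $A$ has a bounded inverse. By the Lumer--Phillips theorem \cite{Pazy}, $A$ generates a contraction semigroup.

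Take $U_0\in D(A)$, $F\in C^1([0,T];X)$ and $g\in C_c^\infty(0,T)$. Subtracting $g(t)(h,-h)$, where $h\in C^\infty([0,L])\cap H^2_0$ and $h''(L)=\frac12$, reduces the problem to $g=0$. The semigroup then gives a solution in $C([0,T];H^5)\cap C^1([0,T];X)$. Existence, \eqref{linest} and \eqref{id} for general data follow by density.

Finally, let $U\in\cB_T$ be a solution with zero data. Then $\tilde U\in C^1([0,T];X)$, $\tilde U(t)\in D(A)$, $\tilde U'=A\tilde U$ and $\tilde U(0)=0$. Hence $U=0$.
\end{proof}

We now close the delayed loop.

\begin{lemma}\label{dellem}
Assume \eqref{hyp}, and let $U_0,F$ be as above and $z_0\in L^2(-\tau(0),0)$. Problem \eqref{lin} with $g(t)=\beta y(t-\tau(t))$, and $y=z_0$ for negative times, has a unique solution with $U\in\cB_T$ and $y\in L^2(0,T)$. It satisfies
\[
\|U\|_{\cB_T}+\|y\|_{L^2(0,T)}\le C\big(\|U_0\|+\|z_0\|_{L^2}+|F|_T\big).
\]
\end{lemma}

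\begin{proof}
Extend $\bar y\in L^2(0,T)$ by $z_0$. The map $t\mapsto t-\tau(t)$ has derivative at least $1-d$, so
\[
\int_0^T\bar y(t-\tau(t))^2dt\le\frac1{1-d}\big(\|z_0\|_{L^2}^2+\|\bar y\|_{L^2(0,T)}^2\big).
\]
Let $y$ be the trace of the solution of \eqref{lin} with $g=\beta\bar y(\cdot-\tau)$. The map $\bar y\mapsto y$ is affine. Its linear part corresponds to $U_0=0$, $z_0=0$ and $F=0$. In that case \eqref{id} with $\mu=0$ gives $\int_0^Ty(\alpha y+g)\,dt\le0$, whence
\[
\|y\|_{L^2}\le\frac{\|g\|_{L^2}}\alpha\le\frac{|\beta|}{\alpha\sqrt{1-d}}\|\bar y\|_{L^2}.
\]
So the map is a contraction. The norm of its fixed point is at most a constant times the norm of the image of $0$, and \eqref{linest} gives the estimate.
\end{proof}

\subsection{Nonlinear problem}
Put $\gamma_1=\gamma(r,s)$ and $\gamma_2=\gamma(s,r)$, and let $\cA[U]$ be the diagonal operator with entries $\cT[\gamma_i]+\eps\partial_x\cT[b]\partial_x$. Then \eqref{model} reads
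\[
U_t+\mathcal F(U)=0,\qquad \mathcal F(U)=\nu JU_{xxxxx}+N(U),\qquad N(U)=J\cA[U]U.
\]
For $U,w,W\in[H_0^2(0,L)]^2$, integration by parts gives
\begin{equation}\label{weak}
\langle\cA[U]w,W\rangle=\frac12\sum_{i=1}^2\int_0^L\Big\{\gamma_i\,(w_{i,x}W_i-w_iW_{i,x})-\eps b\,(w_{i,xx}W_{i,x}-w_{i,x}W_{i,xx})\Big\}dx .
\end{equation}
In particular, $\langle N(U),U\rangle=0$.

\begin{lemma}\label{nl}
If $U,V\in\cB_T$ have norms at most $R$, then $N(U)\in L^2(0,T;[H^{-2}]^2)$ and
\[
|N(U)-N(V)|_T\le C(1+R^2)\,T^{1/8}\|U-V\|_{\cB_T}.
\]
\end{lemma}

\begin{proof}
For $w\in[H^2_0]^2$, the quantity $\|w_x\|_\infty$ controls $\|w\|_\infty$ and is controlled by $\|w_{xx}\|$. Hence \eqref{weak} gives
\[
|\langle\cA[U]w,W\rangle|\le C\Big(\sum_i\|\gamma_i\|_{L^1}+\|b\|_{L^2}\Big)\big(\|w_{xx}\|\|W_x\|_\infty+\|w_x\|_\infty\|W_{xx}\|\big).
\]
The first factor is at most $C(1+R^2)$, uniformly in time. This proves the first assertion. The same bound holds for $\cA[U]-\cA[V]$, with the first factor replaced by $C(1+R)\|U-V\|$. Finally, the inequality $\|w_x\|_\infty\le C\|w\|^{1/4}\|w_{xx}\|^{3/4}$ and H\"older's inequality give
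\[
\|w_x\|_{L^2(0,T;L^\infty)}\le CT^{1/8}\|w\|_{\cB_T}.
\]
We conclude by writing $N(U)-N(V)=J\cA[U](U-V)+J(\cA[U]-\cA[V])V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Map $V\in\cB_T$ to the solution given by Lemma \ref{dellem} with $F=-N(V)$. By Lemma \ref{nl}, this is a contraction of a ball of radius $R=2C(\|U_0\|+\|z_0\|_{L^2})$, provided that $(1+R^2)T^{1/8}$ is small. So there is a solution on an interval whose length depends only on a bound for $E(0)$.

Apply \eqref{id} with $\mu=0$ and $F=-N(U)$, and write $z(t)=y(t-\tau(t))$. Since $\langle N(U),U\rangle=0$, we get
\[
E'(t)=-\nu\Big[\frac\alpha2y^2+\beta yz+\frac\alpha2(1-\dot\tau)z^2\Big]\le0
\]
by \eqref{hyp}. At any time $t_0$ the problem can be restarted from $U(t_0)$ and the restriction of $y$ to $(t_0-\tau(t_0),t_0)$. The translated delay still satisfies \eqref{hyp}, and $E(t_0)\le E(0)$. Hence the solution is continued by steps of fixed length, and it is global.

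For two solutions of norm at most $R$, Lemmas \ref{dellem} and \ref{nl} bound the difference by the difference of the data, on any interval whose length is small in terms of $R$. Iterating this bound gives uniqueness and the Lipschitz dependence.
\end{proof}

\section{Long-time behavior of solutions}\label{sec3}
From now on, constants denoted by $C$ do not depend on $\eps$ or $L$. For $w\in H^2(\R)$, and in particular for $w\in H^2_0(0,L)$ extended by zero, set $\|w\|_\eps^2=\|w\|^2+\eps^2\|w_{xx}\|^2$. By interpolation,
\begin{equation}\label{interp}
\|w_x\|\le\eps^{-1/2}\|w\|_\eps,\qquad \|w\|_\infty\le C\eps^{-1/4}\|w\|_\eps,\qquad\|w_x\|_\infty\le C\eps^{-3/4}\|w\|_\eps .
\end{equation}

\subsection{Proof of Theorem \ref{thm2}}
Taking $W=J\Lambda w$ in \eqref{weak}, we find
\begin{equation}\label{fluxid}
2\langle J\cA[U]w,\Lambda w\rangle+\frac{5\nu\mu}L\|w_{xx}\|^2=\frac\mu L\Phi[U](w),
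\end{equation}
where the flux $\Phi$ is
\[
\Phi[U](w)=\int_0^L\Big\{\gamma_1w_1^2+\gamma_2w_2^2+\eps b\,\big(w\cdot w_{xx}-2|w_x|^2\big)+5\nu|w_{xx}|^2\Big\}dx.
\]
The next lemma is the key point.

\begin{lemma}\label{flux}
Let $U,w\in[H_0^2(0,L)]^2$.
\begin{enumerate}
\item[(a)] If $\kappa\ge32$, then $\Phi[U](U)\ge\frac1{60}\big(\|U\|_\eps^2+\eps^2\int_0^L|U|^4dx\big)$.
\item[(b)] For each $\kappa\in\R$ there is $\varrho_\kappa>0$ such that $\Phi[U](w)\ge\frac1{16}\|w\|_\eps^2$ whenever $\eps^{3/4}\|U\|\le\varrho_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\frac\eps2\|w_x\|^2\le\frac\eps2\|w\|\|w_{xx}\|\le\frac12\|w\|^2+\frac{\eps^2}8\|w_{xx}\|^2$, we have
\begin{equation}\label{flux0}
\Phi[0](w)=\|w\|^2-\tfrac\eps2\|w_x\|^2+\tfrac{19}{72}\eps^2\|w_{xx}\|^2\ge\tfrac12\|w\|^2+\tfrac5{36}\eps^2\|w_{xx}\|^2 .
\end{equation}

(a) Put $n_0=\|U\|$, $n_2=\eps\|U_{xx}\|$ and $n_4=\eps(\int|U|^4)^{1/2}$. Using $2|U_x|^2=(|U|^2)_{xx}-2U\cdot U_{xx}$ and integrating by parts, we get $\Phi[U](U)=\Phi[0](U)+S_1+S_2+S_3$, where
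\begin{align*}
S_1&=\eps\int_0^LU\cdot\big(r^2-\tfrac12s^2,\ s^2-\tfrac12r^2\big)\,dx,\\
S_2&=\tfrac5{12}\eps^2\int_0^LU_{xx}\cdot\big(3\eta U-|U|^2(1,1)\big)\,dx,\\
S_3&=\eps^2\int_0^L\Big\{\kappa\big(\tfrac34(r^4+s^4)-r^2s^2\big)-\tfrac1{16}rs|U|^2\Big\}dx .
\end{align*}

\noindent\textbf{Estimate of $S_1$:} The second vector has squared length $\frac54(r^4+s^4)-2r^2s^2\le\frac54|U|^4$. Hence
\[
|S_1|\le\tfrac65n_0n_4\le\tfrac25n_0^2+\tfrac9{10}n_4^2.
\]

\noindent\textbf{Estimate of $S_2$:} The second vector has squared length $3\eta^2|U|^2+2|U|^4\le8|U|^4$, and $\frac5{12}\sqrt8<\frac65$. Hence
\[
|S_2|\le\tfrac65n_2n_4\le\tfrac3{25}n_2^2+3n_4^2.
\]

\noindent\textbf{Estimate of $S_3$:} We have $\frac34(r^4+s^4)-r^2s^2=\frac34|U|^4-\frac52r^2s^2\ge\frac18|U|^4$ and $|rs|\le\frac12|U|^2$. Hence, for $\kappa\ge32$,
\[
S_3\ge\big(4-\tfrac1{32}\big)n_4^2.
\]
Together with \eqref{flux0}, these bounds give $\Phi[U](U)\ge\frac1{10}n_0^2+\frac{17}{900}n_2^2+\frac{11}{160}n_4^2$, which proves (a).

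(b) Let $\varrho=\eps^{3/4}\|U\|$. The difference $|\Phi[U](w)-\Phi[0](w)|$ is at most a constant, depending on $\kappa$, times
\[
\eps\|U\|\|w\|\|w\|_\infty+\eps^2\|U\|^2\|w\|_\infty^2+\eps^2\|U\|\big(\|w\|_\infty\|w_{xx}\|+\|w_x\|\|w_x\|_\infty\big).
\]
By \eqref{interp}, this is at most $C(\varrho+\varrho^2)\|w\|_\eps^2$. Since $\Phi[0](w)\ge\frac18\|w\|_\eps^2$, (b) follows.
\end{proof}

We now fix $\mu\in(0,\frac14]$ such that, for all $(y,z)\in\R^2$,
\begin{equation}\label{mu}
\frac\alpha2y^2+\beta yz+\frac\alpha2(1-d)e^{-\mu}z^2-\frac\mu2\big(y^2+(\alpha y+\beta z)^2\big)\ge0 .
\end{equation}
This is possible because the form is positive definite at $\mu=0$, by \eqref{hyp}.

Let $U$ be a solution of \eqref{model}--\eqref{bc}. Let $w$ solve the delayed problem of Lemma \ref{dellem}, with trace $y$ and source $-J\cA[U]w+F$. For $\lambda\ge0$ with $\lambda M\le\mu$, define
\[
\cV(t)=(\Lambda w,w)+D(t),\qquad D(t)=\frac{\nu\alpha}2\int_{t-\tau(t)}^te^{-\lambda(t-t')}y(t')^2dt' .
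\]
With $z(t)=y(t-\tau(t))$, we have $D'\le-\lambda D+\frac{\nu\alpha}2\big(y^2-(1-d)e^{-\mu}z^2\big)$. Combining this with \eqref{id}, \eqref{fluxid} and \eqref{mu}, we obtain
\begin{equation}\label{Lyap}
\cV'+\frac\mu L\Phi[U](w)+\lambda D\le2\langle F,\Lambda w\rangle .
\end{equation}

Take $w=U$, $F=0$ and $\lambda=\mu/(75L+M)$. Then $\frac34E\le\cV\le\frac54E$. In case (i), Lemma \ref{flux}(a) gives
\[
\frac\mu L\Phi[U](U)\ge\frac\mu{60L}\|U\|^2\ge\lambda(\Lambda U,U).
\]
In case (iii) the same bound follows from Lemma \ref{flux}(b), because $\|U(t)\|^2\le E(0)$. So $\cV'\le-\lambda\cV$, which gives \eqref{decay}.

In case (ii) we have $D=0$. We keep the quartic term of Lemma \ref{flux}(a) and use $\int|U|^4\ge\|U\|^4/L$ to get
\[
\cV'\le-\lambda(\cV+k\cV^2),\qquad k=\frac{4\eps^2}{5L}.
\]
As long as $\cV>0$, this reads $(\cV^{-1}+k)'\ge\lambda(\cV^{-1}+k)$. Hence $\cV(t)\le k^{-1}(e^{\lambda t}-1)^{-1}$, and (ii) follows from $E\le\frac43\cV$.\qed

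\subsection{Decay rate: the order $1/L$ is optimal}
Write $\cA_1[U]=\cA[U]-\cA[0]$ and $P=1+\frac\eps6\partial_x^2+\nu\partial_x^4$, so that
\[
\mathcal F(U)=J\partial_xPU+J\cA_1[U]U.
\]

\begin{proposition}\label{opt}
There is an absolute constant $L_0$ with the following property. If $L\ge L_0$, $\eps\in(0,1]$, $\kappa\in\R$ and \eqref{hyp} holds, there are arbitrarily small nonzero data for which $E(L/2)\ge\frac14E(0)$. Hence an estimate $E(t)\le KE(0)e^{-\lambda t}$, valid for all small data, requires $\lambda\le2\log(4K)/L$.
\end{proposition}

\begin{proof}
Fix a nonzero $h\in C_c^\infty(0,\frac12)$ and let $W=(h((x-t)/L),0)$ for $0\le t\le L/2$. The norm $\|W\|$ is constant in time, and $\|W_t+J\partial_xPW\|\le CL^{-3}\|W\|$ for $L\ge1$. Take $U_0=\delta W(0)$ and $z_0=0$. By Theorem \ref{thm1}, $\|U(t)\|\le\delta\|W\|$ and $\|U\|_{\cB_{L/2}}=O(\delta)$ as $\delta\to0$, the other parameters being fixed. We have
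\[
\frac d{dt}(U,W)=(U,W_t+J\partial_xPW)-\langle J\cA_1[U]U,W\rangle,
\]
and by \eqref{weak} the time integral of the last term is $O(\delta^2)$. Thus, at $t=L/2$,
\[
(U,W)\ge\delta\|W\|^2(1-CL^{-2})-O(\delta^2).
\]
For $L$ large and then $\delta$ small, this gives $\|U(L/2)\|\ge\frac12\|U_0\|$.
\end{proof}

\section{Approximation of water waves}\label{sec4}

\subsection{Derivation of the model}
In the long-wave scaling, the water-wave equations over a flat bottom are
\[
\zeta_t=\frac1\eps\mathcal G\psi,\qquad
\psi_t+\zeta+\frac\eps2\psi_x^2-\frac{(\mathcal G\psi+\eps^2\zeta_x\psi_x)^2}{2(1+\eps^3\zeta_x^2)}=0 .
\]
Here $\mathcal G\psi=(\phi_z-\eps^2\zeta_x\phi_x)|_{z=\eps\zeta}$, where $\eps\phi_{xx}+\phi_{zz}=0$ for $-1<z<\eps\zeta$, $\phi_z=0$ at the bottom, and $\phi=\psi$ at the surface. We recall two known facts.
\begin{itemize}
\item Given $\zeta_0,\psi_0\in C_c^\infty(\R)$ and $n\in\mathbb N$, there is $T>0$ such that, for all small $\eps$, the solution exists on $[0,T/\eps]$, and $(\zeta,\psi_x)$ is bounded in $H^n$ uniformly in $t$ and $\eps$. See \cite{AL} and \cite[Chapter 4]{Lan}.
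\item Let $v=\psi_x$. For each $k$ there is $n$ such that, for $(\zeta,v)$ bounded in $H^n$ and $\eps$ small, $-\eps^{-1}\mathcal G\psi$ equals the term $\partial_x[\cdots]$ in the first line of \eqref{WW}, up to $O(\eps^3)$ in $H^k$. This is the shallow-water expansion of $\mathcal G$; see \cite[Section 3.6]{Lan}.
\end{itemize}
In particular, the fraction in the equation for $\psi$ equals $\frac{\eps^2}2v_x^2+O(\eps^3)$. So these solutions are second-order waves, and Theorem \ref{thm3} applies to them after a translation by $L/2$. The two facts are not used in its proof.

\begin{proposition}\label{nf}
For each $\kappa$ there is a map $\Psi$, of the form stated in Theorem \ref{thm3}, such that for every second-order wave the function $\bar U=\Psi(\zeta,v)$ satisfies
\[
\|\bar U\|_{H^{16}}\le C,\qquad\|\bar U_t+\mathcal F(\bar U)\|_{H^{10}}\le C\eps^3\qquad\text{on }[0,T/\eps],
\]
where $C$ depends only on $C_0$ and $\kappa$.
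\end{proposition}

\begin{proof}
Put $p=(\zeta+v)/2$ and $q=(\zeta-v)/2$, and let a star denote the exchange of $p$ and $q$. Up to the remainders, \eqref{WW} reads
\[
p_t+\partial_x(p+\eps f_1+\eps^2f_2)=0,\qquad q_t-\partial_x(q+\eps f_1^*+\eps^2f_2^*)=0,
\]
with
\[
f_1=\tfrac34p^2-\tfrac12pq-\tfrac14q^2+\tfrac16(p_{xx}-q_{xx}),\qquad f_2=\tfrac12(\zeta v_x)_x-\tfrac14v_x^2+\tfrac1{15}v_{xxxx}.
\]
The first equation of \eqref{model} is $r_t+r_x+\eps K_1(r,s)+\eps^2K_2(r,s)=0$, where
\begin{align*}
K_1(p,q)&=\tfrac16p_{xxx}+\tfrac32pp_x-\tfrac12qp_x-\tfrac14pq_x,\\
K_2(p,q)&=\tfrac{19}{360}p_{xxxxx}+\tfrac5{12}\partial_x\cT[p+q]p_x+\cT\big[\tfrac{3\kappa}4p^2-\tfrac\kappa2q^2-\tfrac1{16}pq\big]p .
\end{align*}
Give $\partial_x^jp$ and $\partial_x^jq$ the weight $j+2$. We look for
\[
\Psi=\big(p+\eps G_1+\eps^2G_2,\ q+\eps G_1^*+\eps^2G_2^*\big),
\]
with $G_1$ and $G_2$ differential polynomials of weights $4$ and $6$. Each of their monomials has an even number of derivatives. Both systems are invariant under the exchange of the two unknowns combined with $x\mapsto-x$, so it is enough to treat the first equation.

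Let $G'[k,l]$ denote the linearization of $G(p,q)$ in the direction $(k,l)$, and put $D_qG=G'[0,q_x]$. At order zero, $\partial_t+\partial_x$ acts on differential polynomials as $2D_q$. The terms of order $\eps$ and $\eps^2$ in the first equation therefore vanish if
\begin{align}
2D_qG_1&=\partial_xf_1-K_1=-\tfrac14pq_x-\tfrac12qq_x-\tfrac16q_{xxx},\label{h1}\\
2D_qG_2&=\partial_xf_2+G_1'[\partial_xf_1,-\partial_xf_1^*]-K_1'[G_1,G_1^*]-K_2.\label{h2}
\end{align}
We solve \eqref{h1} by
\[
G_1=\sigma\big(p^2+\tfrac13p_{xx}\big)-\tfrac18pq-\tfrac18q^2-\tfrac1{12}q_{xx},\qquad\sigma=-\kappa-\tfrac18 .
\]

The right side of \eqref{h2} has weight $7$. The monomials of weight $7$ that contain a derivative of $q$ are
\[
q_{xxxxx},\quad pq_{xxx},\quad p_xq_{xx},\quad p_{xx}q_x,\quad qq_{xxx},\quad q_xq_{xx},\quad p^2q_x,\quad pqq_x,\quad q^2q_x.
\]
Each of them is $D_q$ of a polynomial of weight $6$. The only case that is not immediate is $qq_{xxx}=D_q(qq_{xx}-\frac12q_x^2)$. Thus \eqref{h2} is solvable if its right side vanishes when $q$ is constant.

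For constant $q$ we have
\begin{gather*}
\partial_xf_1=\tfrac32pp_x-\tfrac12qp_x+\tfrac16p_{xxx},\qquad-\partial_xf_1^*=\tfrac12(p+q)p_x+\tfrac16p_{xxx},\\
G_1=\sigma(p^2+\tfrac13p_{xx})-\tfrac18q(p+q),\qquad G_1^*=\sigma q^2-\tfrac18p(p+q)-\tfrac1{12}p_{xx},\\
G_1'[k,l]=(2\sigma p-\tfrac18q)k+\tfrac\sigma3k_{xx}-(\tfrac18p+\tfrac14q)l-\tfrac1{12}l_{xx},\\
K_1'[k,l]=\tfrac32(pk)_x+\tfrac16k_{xxx}-\tfrac12qk_x-\tfrac12lp_x-\tfrac14pl_x .
\end{gather*}
The four terms in \eqref{h2} then have the following coefficients:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
&\partial_xf_2&G_1'[\partial_xf_1,-\partial_xf_1^*]&K_1'[G_1,G_1^*]&K_2\\\hline
p_{xxxxx}&\frac1{15}&\frac\sigma{18}-\frac1{72}&\frac\sigma{18}&\frac{19}{360}\\
pp_{xxx}&\frac12&\frac{5\sigma}6-\frac1{16}&\frac{5\sigma}6+\frac1{48}&\frac5{12}\\
p_xp_{xx}&1&\frac{3\sigma}2-\frac18&\frac{3\sigma}2+\frac1{24}&\frac56\\
qp_{xxx}&\frac12&-\frac\sigma6-\frac5{48}&-\frac\sigma6-\frac1{48}&\frac5{12}\\
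p^2p_x&0&3\sigma-\frac1{16}&\frac{9\sigma}2+\frac18&\frac{3\kappa}2\\
pqp_x&0&-\sigma-\frac38&-\sigma-\frac9{32}&-\frac3{32}\\
q^2p_x&0&-\frac1{16}&-\frac\sigma2-\frac18&-\frac\kappa2
\end{array}
\]
In each row, the first two entries have the same sum as the last two. Hence $G_2$ exists, and its order is at most $4$.

With this $\Psi$, the residual $\bar U_t+\mathcal F(\bar U)$ has two parts. The first is $\eps^3$ times a polynomial in $\eps$ and in the derivatives of $(\zeta,v)$ of order at most $9$, which vanishes at $(\zeta,v)=0$. The second is the linearization of $\Psi$, an operator of order at most $4$, applied to $(e_1,e_2)$. Both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
Here $C$ depends only on the parameters listed in the theorem, and $0\le t\le T/\eps$. Let $\bar U=\Psi(\zeta,v)$. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\xi=\eps|x-L/2|$.

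\medskip
\noindent\textbf{Step 1: the wave stays away from the ends.}
For $j=1,2$, let
\[
\chi_j=\vartheta(\xi-\eps t-j),\qquad Y_{j,k}^2=\sum_{i\le k}\|\chi_j\partial_x^i\bar U\|_{L^2(\R)}^2 .
\]
Since $\Psi$ is local, $Y_{j,k}(0)=0$. For $i\le k\le10$, apply $\partial_x^i$ to the equation satisfied by $\bar U$, multiply by $\chi_j^2\partial_x^i\bar U$, and integrate. The terms are treated as follows.
\begin{itemize}
\item The transport term has the good sign, because $\partial_t\chi_j+|\partial_x\chi_j|=0$.
\item The term $\frac\eps6J\partial_x^3$ leaves only the commutator $\eps[\chi_j,\partial_x^3]$, whose coefficients are $O(\eps^2)$.
\item Each quadratic term of order $\eps$ has a factor with at most $i$ derivatives, and the other factor is bounded.
\item The terms of order $\eps^2$ contain at most $k+5$ derivatives, and the residual is $O(\eps^3)$.
\end{itemize}
This gives
\[
\frac d{dt}Y_{j,k}^2\le C\eps Y_{j,k}^2+CY_{j,k}\big(\eps^2\|\bar U\|_{H^{k+5}(\supp\chi_j)}+\eps^3\big).
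\]
With $(j,k)=(1,10)$, Gronwall's lemma yields $Y_{1,10}\le C\eps$. Since $\chi_1=1$ on $\supp\chi_2$, the choice $(j,k)=(2,5)$ then yields $Y_{2,5}\le C\eps^3t\le C\eps^2$.

Let $\chi_3=\vartheta(\xi-T-3)$ and $V=(V_1,V_2)=(1-\chi_3)\bar U$. Then $V(0)=U_0$, $V$ is supported in $\{\xi\le T+4\}$, and $\chi_2=1$ on $\supp\chi_3$. The difference $\mathcal F(V)-(1-\chi_3)\mathcal F(\bar U)$ is supported in $\supp\chi_3$. Each of its terms carries a factor $\eps$, since $\partial_x\chi_3=O(\eps)$. So its $L^2$ norm is at most $C\eps Y_{2,5}$. Therefore, with $\mathcal R=V_t+\mathcal F(V)$,
\begin{equation}\label{V}
\|V-\bar U\|_{L^2(\R)}\le C\eps^3t,\qquad\|\mathcal R\|\le C\eps^3,\qquad\|V\|_{H^{16}}+\|V_t\|_{H^{10}}\le C.
\end{equation}
It remains to estimate $w=U-V$. By Theorem \ref{thm1}, $\|U\|+\|w\|\le C$.

\medskip
\noindent\textbf{Step 2: the weighted estimate.}
The function $w$ satisfies the boundary conditions \eqref{bc}, with zero data, and
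\[
w_t+\nu Jw_{xxxxx}+J\cA[U]w=-J\mathcal D-\mathcal R,\qquad\mathcal D=(\cA[U]-\cA[V])V .
\]
From the definition of $\cA$,
\begin{equation}\label{D}
\mathcal D=\frac\eps2\Big(V_1\big(w_1-\tfrac12w_2\big)_x,\ V_2\big(w_2-\tfrac12w_1\big)_x\Big)+\mathcal D_0,
\end{equation}
where
\[
|\mathcal D_0|\le C\eps|w|+C\eps^2\big(|w_{xx}|+(1+|w|)(|w|+|w_x|)\big).
\]
By \eqref{interp}, $\|\mathcal D_0\|\le C\eps\|w\|_\eps$ and $\|\mathcal D\|\le C\eps^{1/2}\|w\|_\eps$.

We use \eqref{Lyap} with $\lambda=0$. Lemma \ref{flux}(b) applies for small $\eps$, and $\mu/(16L)=\delta\eps$ with $\delta=\mu/(16\ell)$. In the contribution of the first term of \eqref{D}, we integrate by parts the terms containing $w_iw_{i,x}$ and $w_1w_{2,x}$. This gives
\begin{equation}\label{step2}
\cV'+\delta\eps\|w\|_\eps^2\le\eps\int_0^L\varphi\,w_2w_{1,x}\,dx+C\big(\eps\|w\|_\eps+\eps^3\big)\|w\|,\qquad\varphi=-\tfrac12(m_1V_1+m_2V_2).
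\end{equation}

\medskip
\noindent\textbf{Step 3: a corrector.}
The integral in \eqref{step2} is too large to be absorbed, so we cancel it. Let $\chi=1-\vartheta(\xi-T-4)$. This function has compact support in $(0,L)$ and equals $1$ on $\supp\varphi$. Put $h_1=\chi w_1$ and $h_2=\varphi w_2$, regarded as functions on $\R$.

The symbol of $P$ satisfies $1-\frac16\eps k^2+\frac{19}{360}\eps^2k^4\ge\frac1{30}(1+\eps^2k^4)$. Hence $\|P^{-1}h\|_\eps\le C\|h\|$ for $h\in L^2(\R)$. Define
\[
\mathcal C(t)=\frac\eps2\int_\R h_2\,P^{-1}h_1\,dx,\qquad\text{so that}\quad|\mathcal C|\le C\eps\|w\|^2 .
\]
Since $w_t+J\partial_xPw=-J(\cA_1[U]w+\mathcal D)-\mathcal R$, we can write
\[
\partial_th_1=-\partial_xPh_1+\rho_1,\qquad\partial_th_2=\partial_xPh_2+\rho_2 .
\]
We claim that
\begin{equation}\label{rho}
|\langle\rho_i,W\rangle|\le C\big(\|w\|_\eps+\eps^3\big)\|W\|_\eps\qquad\text{for all }W\in H^2(\R).
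\end{equation}
The terms coming from $\varphi_t$, $\mathcal D$ and $\mathcal R$ are bounded in $L^2$ by $C(\|w\|_\eps+\eps^3)$. The commutators of $\partial_xP$ with $\chi$ and $\varphi$ are sums of terms $w_i$, $\eps\partial_x^jw_i$ with $j\le2$, and $\eps^2\partial_x^jw_i$ with $j\le4$. Their coefficients are bounded in $W^{2,\infty}$, so they satisfy \eqref{rho} after at most two integrations by parts. Finally, \eqref{weak}, \eqref{interp} and $\|U\|\le C$ give
\[
|\langle\cA_1[U]w,W\rangle|\le C\eps^{1/4}\|w\|_\eps\|W\|_\eps\qquad\text{for }W\in[H^2_0(0,L)]^2 .
\]
We apply this to the test function multiplied by $\chi$ or $\varphi$, and \eqref{rho} is proved.

We have $h_i\in L^2_tH^2_x$ and $\partial_th_i\in L^2_tH^{-3}_x$, and $P^{-1}$ gains four derivatives. So $\mathcal C$ is absolutely continuous, as one sees by mollifying in $x$, and
\[
\mathcal C'=-\eps\int_\R h_2\,\partial_xh_1\,dx+\frac\eps2\big(\langle\rho_2,P^{-1}h_1\rangle+\langle\rho_1,P^{-1}h_2\rangle\big).
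\]
Here $h_2\partial_xh_1=\varphi w_2w_{1,x}$, so the first term cancels the integral in \eqref{step2}. With \eqref{rho}, the sum $\mathcal H=\cV+\mathcal C$ satisfies
\[
\mathcal H'+\delta\eps\|w\|_\eps^2\le C\big(\eps\|w\|_\eps+\eps^3\big)\|w\| .
\]
For small $\eps$ we have $\mathcal H\ge\frac12\|w\|^2$, and Young's inequality gives $\mathcal H'\le C\eps\mathcal H+C\eps^3\mathcal H^{1/2}$. Since $\mathcal H(0)=0$, Gronwall's lemma yields $\|w(t)\|\le C\eps^3t$. Together with \eqref{V}, this proves the theorem.\qed

\section{Conclusion}\label{sec5}
At second order, the unknowns of the water-wave problem can be chosen so that the feedback of \cite{BCCS} stabilizes every solution, in a tank of any length. We close with some comments.
\begin{enumerate}
\item The map $\Psi$ is an asymptotic equivalence for smooth waves, and not an exact conjugacy. For $\kappa\ge32$, global decay is a property of the model \eqref{model}, and it does not transfer to large solutions of \eqref{BCS} or of the Euler equations. The value $32$ has not been optimized, and the constant in Theorem \ref{thm3} depends on $\kappa$. For data of size one and small $\eps$, Theorem \ref{thm2}(iii) allows any fixed $\kappa$.

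\item Theorem \ref{thm3} also compares \eqref{model} with \eqref{BCS}. Suppose that \eqref{coef} holds, that $\eps(\eta,\omega)(\sqrt\eps\,t,\sqrt\eps\,x)$ solves \eqref{BCS} on the line, and that $(\eta,\omega)$ is bounded in $C([0,T/\eps];H^{24})$. Direct substitution shows that
\[
\zeta=\eta,\qquad v=\omega-\eps c\,\omega_{xx}+\eps^2\big((c^2-c_1)\omega_{xxxx}-(\eta\omega_x)_x\big)
\]
is a second-order wave.

\item The fifth-order terms are essential to the argument. The symbol of the linear flux \eqref{flux0} is the group velocity $1-\frac12\eps k^2+\frac{19}{72}\eps^2k^4$. It is positive, whereas its truncation at order $\eps$ changes sign. Keeping the constant term of this symbol is what removes the length restriction of \cite{BCCS}.

\item The boundary conditions \eqref{bc} are not derived from the Euler equations, and Theorem \ref{thm3} stops before the waves reach the ends. It would be interesting to find a physical absorber whose long-wave limit is a feedback of this kind.
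\end{enumerate}

\end{document}
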